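\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}

\begin{document}

\title{Routing Repair Crews in Meshed Distribution Networks:\\ An Approximability Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

After a disaster, crews must drive between damaged lines, and a customer regains power only when a whole path to the source has been repaired. Tan et al.\ gave approximation algorithms for the total weighted outage time in radial networks without travel. They left travel times, meshed networks and normally open switches as open problems. We treat all three together and classify every minor-closed class of networks. Exactly one of three cases occurs: (i) there is a constant-factor approximation; (ii) there is an $O(\log^4 n)$-approximation, but no $O(\log^{1-\varepsilon}n)$-approximation; (iii) there is no $2^{\log^{1-\varepsilon}n}$-approximation. Two explicit families of minors decide the case. The algorithms allow any number of crews, any depots and any road metric. The lower bounds hold for one crew, unless $\mathcal{NP}$ has quasi-polynomial Las Vegas algorithms. For radial networks the ratio is $44$, and $11$ for one crew. If every minimal cut has at most $\beta$ lines the ratio is $44\beta$, and the linear dependence on $\beta$ is necessary.

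\section*{Keywords}

Power restoration, Repair crew routing, Soft precedence constraints, Meshed networks, Approximation algorithms, Graph minors

\section{Introduction}

A severe storm can damage a distribution network at hundreds of places. Restoring service involves two networks at once. The electrical network determines which sets of repairs bring a customer back, and the road network determines which sets of repairs can be done quickly. Two faults on one street may belong to different feeders, while two consecutive faults on one feeder may be far apart. If the electrical network has loops or tie switches, the dispatcher must also choose which path to rebuild for each customer.

Tan et al.~\cite{tan} modeled restoration as parallel machine scheduling with soft precedence constraints. For radial networks and $m$ crews that need no travel time, they obtained a $(2-1/m)$-approximation; see also \cite{tan2}. They asked for guarantees on arbitrary topologies, and named travel times and normally open switches as the other missing features. Travel has since been studied computationally. \c{C}avdar, He and Qiu~\cite{cavdar} prove $\mathcal{NP}$-hardness for one crew on a radial network and give an exact dynamic program and heuristics. Wei et al.~\cite{wei} give a mixed-integer model for several crews, and \cite{review} surveys the area. We know of no earlier approximation guarantee for the problem with travel, even for one crew on a radial network.

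Several related problems do have guarantees, but they capture only part of the difficulty. In the traveling repairman problem \cite{blum,gk,ps}, each customer needs one visit, so the electrical network is a star. In minimum group latency \cite{cs,gnr}, each customer needs any one of several visits, so it is a star with parallel lines. Expanding search \cite{ghks} allows any electrical network, but has one crew and no travel.

We determine which topologies admit good algorithms when travel and meshing are both present (Theorem~\ref{thm:main}). Our bound for networks with small cuts is assembled from known routing techniques, credited where they are used. The classification needs two further ingredients. One is a rounding method for networks without a $K_{2,k}$ minor, which avoids a union bound over their possibly exponentially many cuts. The other is a structural result that reduces every class outside the hardest case to one of these two situations.

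Section~2 defines the problem, states the classification and proves the lower bounds. Section~3 gives a linear relaxation, and Section~4 rounds it in two ways. Section~5 proves the structural result and completes the classification. Section~6 applies it to common network designs, and Section~7 concludes.

\section{Problem formulation}

The network is a connected multigraph $G=(N,L)$ with a source $s$ and integer node weights $w_v\ge0$. As in \cite{tan}, we contract all intact lines and add up the weights of merged nodes. A normally open switch that can be closed remotely counts as an intact line, and one that needs a visit counts as a damaged line. Thus every $l\in L$ is a job, with an integer repair time $p_l\ge1$. Loops are discarded throughout.

There are $m$ crews, and crew $i$ starts at a depot $r_i$. The travel times $d$ on $L\cup\{r_1,\dots,r_m\}$ are nonnegative integers, are symmetric and satisfy the triangle inequality. Each crew drives to a line, repairs it without interruption, and drives on. The energization time $E_v$ is the first time at which repaired lines connect $v$ to $s$. Until then $v$ is \emph{dark}. If $R(t)$ is the total dark weight at time $t$, the harm to be minimized is
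\[
H=\sum_{v\in N}w_vE_v=\int_0^\infty R(t)\,dt .
\]
Let $H^*$ be the minimum harm, and let $R^*(t)$ be the minimum of $R(t)$ over all schedules. Then $R^*$ is nonincreasing and $\int_0^\infty R^*(t)\,dt\le H^*$. We write $n=|N|+|L|+m$.

\subsection{Network classes}

A \emph{minor} is obtained by deleting nodes and lines and contracting lines. Parallel lines are kept. Minor-closed classes are natural here, because an intact line is contracted and an irreparable line is deleted.

A \emph{$k$-fold tree} is obtained from a tree with $k$ edges by replacing each edge with $k$ parallel lines. A \emph{subdivided $k$-fold tree} is obtained by also placing one new node in the middle of each line, so that each tree edge becomes a copy of $K_{2,k}$.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a minor-closed class of networks. Exactly one of the following holds for the problem restricted to $\mathcal G$.
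\begin{enumerate}
\item[(i)] For some $k$, $\mathcal G$ contains no $k$-fold tree. Then there is a deterministic polynomial-time $O(1)$-approximation.
\item[(ii)] $\mathcal G$ contains a $k$-fold tree for every $k$, but for some $k$ it contains no subdivided $k$-fold tree. Then there is a Las Vegas $O(\log^4 n)$-approximation, and no $O(\log^{1-\varepsilon}n)$-approximation.
\item[(iii)] $\mathcal G$ contains a subdivided $k$-fold tree for every $k$. Then there is no $2^{\log^{1-\varepsilon}n}$-approximation.
\end{enumerate}
The constants in the upper bounds depend only on $\mathcal G$. The lower bounds hold for $m=1$ and every fixed $\varepsilon>0$, unless $\mathcal{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$.
\end{theorem}

A Las Vegas algorithm always meets its guarantee and runs in expected polynomial time. The lower bounds apply to such algorithms too.

A \emph{bond} is a minimal set of lines whose removal disconnects the network. Let $\beta(G)$ be the size of a largest bond. It equals the largest number of parallel lines in a two-node minor, so it cannot increase when we take a minor. Radial networks have $\beta=1$.

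\subsection{Complexity analysis}

We use three published results.
\begin{itemize}
\item \emph{Group Steiner tree} asks for a shortest tree in a metric that joins a root to a member of every given group. It has no $\log^{2-\varepsilon}n$-approximation under the assumption of Theorem~\ref{thm:main} \cite{hk}.
\item In \emph{Min-Rep}, the edges of a bipartite graph are divided into classes. One seeks a smallest vertex set that contains both ends of some edge of each class. It has no $2^{\log^{1-\varepsilon}n}$-approximation under the same assumption \cite{kortsarz}.
\item For $b\ge3$, vertex cover in $b$-uniform hypergraphs is $\mathcal{NP}$-hard to approximate within $b-1-\varepsilon$ \cite{dgkr}.
\end{itemize}
The halving argument below was used for group latency in \cite{cs,gnr}. The chain constructions resemble those for labeled paths \cite{hms}.

\begin{theorem}\label{thm:hard}
The lower bounds in Theorem~\ref{thm:main} hold. Moreover, for $b\ge3$, it is $\mathcal{NP}$-hard to approximate the harm within $b-1-\varepsilon$ on networks with $\beta(G)\le b$.
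\end{theorem}

\begin{proof}
A \emph{bundle} consists of two end nodes joined by parallel lines or, in case (iii), by parallel two-line paths. A large tree has a long path or a node of large degree. Hence $\mathcal G$ contains all chains of bundles or all stars of bundles.

Given $h$ bundles and one crew, let $\tau$ be the least time needed to connect the two ends of every bundle. We claim that a $\rho$-approximation for the harm on $\mathcal G$ yields a route that does so in time $O(\rho\log(2h))\tau$. For chains, put the source at one end and all the weight at the other. For stars, put the source at the center and weight $1$ at the outer end of each bundle. Then $H^*\le h\tau$, so the approximate schedule connects at least half of the bundles by time $2\rho\tau$. Stop as soon as half are connected, return to the depot, and repeat on the remaining bundles. This proves the claim.

In each reduction all repair times are $1$, and $M$ is the number of lines.

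For (ii), take a group Steiner instance with integer distances and optimum $q\ge1$. Multiply the distances by $M$ and put the depot at the root. For each group create a bundle with one line located at each member. Then $\tau\le 2Mq+M\le3Mq$. A route of duration $t$ that connects all bundles gives a group Steiner tree of length at most $t/M$.

For (iii), let the road network be a star with the depot at its center and one leaf, at distance $M$, for each Min-Rep vertex. For each class create a bundle with one two-line path per edge $uv$ of the class, and locate the two lines at $u$ and $v$. If the optimum is $q$, then $\tau\le3Mq$. A route of duration $t$ that connects all bundles visits a feasible set of at most $t/M$ vertices.

Both reductions have polynomial size and lose a factor $O(\log n)$. The bounds follow after adjusting $\varepsilon$.

For the last statement, use the same star of roads on the vertices of a hypergraph. Take a chain with one bundle of $b$ parallel lines per hyperedge, located at its vertices, and weight $1$ at the far end. Its bonds have size $b$. A cover of size $q$ gives harm at most $2qM$. Conversely, the leaves visited until the far end is energized form a cover, and visiting $q$ leaves takes time at least $(2q-1)M$. Taking disjoint copies of the hypergraph makes the difference negligible.
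\end{proof}

Zero weights are not essential. They can be replaced by $1$ after the other weights are scaled up.

\section{Linear programming (LP) formulation}

We fix a time $t\ge1$ and relax the problem of computing $R^*(t)$. The routing part follows the latency relaxations in \cite{cs,ps}.

\subsection{Routing constraints}

Give the depots repair time $0$, and put $D(u,v)=d(u,v)+(p_u+p_v)/2$ for $u\ne v$. Then $D$ satisfies the triangle inequality, and the $D$-length of a closed tour is its duration including repairs. Lengths refer to $D$ from now on.

Let $V_i=\{r_i\}\cup\{l\in L: D(r_i,l)\le t\}$. Crew $i$ has a variable $z^i_{uv}\in[0,1]$ for each ordered pair of distinct points of $V_i$. We require
\begin{equation}\label{eq:route}
\sum_u z^i_{uv}=\sum_u z^i_{vu}\quad(v\in V_i),\qquad
\sum_{u}\sum_{v\ne r_i}D(u,v)\,z^i_{uv}\le t .
\end{equation}
Let $\mathrm{in}(U)$ be the set of arcs entering $U$. For $C\subseteq L$ define
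\[
f_i(C)=\min\{z^i(\mathrm{in}(U)) : C\cap V_i\subseteq U\subseteq V_i\setminus\{r_i\}\},\qquad f(C)=\sum_{i=1}^m f_i(C).
\]
Thus $f_i(C)$ is the maximum flow from $r_i$ to $C\cap V_i$ under the capacities $z^i$. The function $f$ is monotone. It is also subadditive, because $\mathrm{in}(U\cup U')\subseteq\mathrm{in}(U)\cup\mathrm{in}(U')$.

\subsection{Energization constraints}

Each node has a variable $y_v\in[0,1]$, with $y_s=1$. We require
\begin{equation}\label{eq:cut}
f(C)\ge y_v\qquad\text{whenever removing $C\subseteq L$ separates $v$ from $s$.}
\end{equation}
The \emph{strong LP} minimizes $\omega(y)=\sum_v w_v(1-y_v)$ subject to \eqref{eq:route} and \eqref{eq:cut}. The \emph{weak LP} replaces $f(C)$ in \eqref{eq:cut} by $\sum_{l\in C}f(\{l\})$, which is at least as large. In both, each constraint stands for finitely many linear inequalities with small integer coefficients. The weak LP can be separated by minimum cut computations, so it is solvable in polynomial time \cite{gls}. We will not need to solve the strong LP.

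\begin{proposition}\label{prop:relax}
Both LPs have value at most $R^*(t)$.
\end{proposition}

\begin{proof}
Take a schedule that attains $R^*(t)$. Let $y$ indicate the nodes energized by time $t$. Let $z^i$ indicate the cycle from $r_i$ through the lines that crew $i$ completes by then, in order. These lines lie in $V_i$, and \eqref{eq:route} holds because the return arc is not charged. If $y_v=1$, every set $C$ separating $v$ from $s$ contains a line on one of these cycles, so $f(C)\ge1$.
\end{proof}

\subsection{From rounds to schedules}

A \emph{round} gives each crew a closed tour from its depot. Its \emph{duration} is the largest tour length. Its \emph{dark weight} is the weight that its own lines leave unconnected to $s$. Rounds can be run one after another. We allow a line to appear several times, since dropping the redundant repairs delays nothing.

A \emph{$\gamma$-procedure} returns, for any $t\ge1$, a round of duration at most $\gamma t$ and dark weight at most $2R^*(t)$. For $t<1$, the empty round has dark weight $R^*(t)$.

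Let $t_j=1.02^j$ and $\Delta_j=t_j-t_{j-1}=t_j/51$ for $j\in\mathbb Z$. Since $R^*$ is nonincreasing,
\begin{equation}\label{eq:lb}
\sum_j\Delta_jR^*(t_j)\le H^* .
\end{equation}
Let $t_{\max}$ be the time one crew needs to repair all lines in some fixed order. The next lemma is the geometric concatenation of \cite{blum,gk}.

\begin{lemma}\label{lem:concat}
Suppose that round $j$ has duration at most $\gamma t_j$ and dark weight at most $W_j$. Suppose also that it is empty for $j<0$, and that $W_j=0$ for $t_j\ge t_{\max}$. Then we can construct a schedule of harm at most $2.75\,\gamma\sum_j\Delta_jW_j$.

In particular, a $\gamma$-procedure gives a $5.5\gamma$-approximation. Its schedule also satisfies $R(5\gamma t)\le2R^*(t)$ for all $t>0$.
\end{lemma}

\begin{proof}
Let $\Lambda=1.02^{50}$ and fix a residue $a$ modulo $50$. Run the rounds $j\equiv a$ in increasing order, giving round $j$ a slot of length $\gamma t_j$. Only the polynomially many rounds with $1\le t_j<\Lambda t_{\max}$ are needed. During slot $j+50$ the dark weight is at most $W_j$, so the harm is at most $\gamma\Lambda\sum_{j\equiv a}t_jW_j$. The average of this bound over $a$ is $1.02^{51}\gamma\sum_j\Delta_jW_j$, and $1.02^{51}<2.75$. We return the best of the $50$ schedules.

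For a $\gamma$-procedure, take $W_j=2R^*(t_j)$ and use \eqref{eq:lb}. Given $t$, choose $j\equiv a$ with $t\le t_j<\Lambda t$. Slot $j$ ends at time $\gamma t_j\Lambda/(\Lambda-1)<5\gamma t$, and $W_j\le 2R^*(t)$.
\end{proof}

\section{Routing algorithms based on linear relaxation}

\subsection{Networks with small bonds}

Let $\kappa=2$ for one crew, $\kappa=4$ for several crews with a common depot, and $\kappa=8$ otherwise.

We use the splitting-off theorem of Frank and Jackson \cite{frank,jackson}. It says that in an Eulerian digraph, the arcs at any node $x$ can be grouped into pairs $(u,x),(x,v)$, and each pair replaced by $(u,v)$, without lowering the arc-connectivity from any other node to any other. The matching step below adapts the tree cover algorithm of Even et al.~\cite{even}.

\begin{proposition}\label{prop:tours}
Let $z$ be a rational solution of \eqref{eq:route}, let $0<\varphi\le1$, and let $S=\{l: f(\{l\})\ge\varphi\}$. In polynomial time we can find a round of duration at most $\kappa t/\varphi$ that repairs $S$.
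\end{proposition}

\begin{proof}
Put $B=t/\varphi\ge t$. Merge the depots into a root $r$, with $D(r,l)=\min_iD(r_i,l)$, and let $T$ be a minimum spanning tree on $S\cup\{r\}$. Every $l\in S$ has $D(r,l)\le t$, so every edge of $T$ has length at most $t$. For a set $F$ of edges of $T$, let $I(F)$ be the set of crews $i$ such that $V_i$ contains the lower end of an edge of $F$. We claim that
\begin{equation}\label{eq:hall}
D(F)\le B\,|I(F)| .
\end{equation}

Scale each $z^i$ to integers, split off all lines outside $S$, and scale back. This preserves $f_i(\{l\})$ for $l\in S$. By the triangle inequality it also preserves \eqref{eq:route}.

Fix $a\ge0$ and delete from $T$ all edges longer than $a$. By minimality of $T$, points in different components are more than $a$ apart. The lower ends of the deleted edges of $F$ lie in distinct components, none containing $r$. If $U$ is such a component and $l$ is the lower end in it, then
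\[
\sum_{i\in I(F)}z^i(\mathrm{in}(U\cap V_i))\ge\sum_{i:\,l\in V_i}f_i(\{l\})\ge\varphi .
\]
Every arc counted here is longer than $a$ and enters only one component. Therefore
\[
\varphi\,|\{e\in F:D(e)>a\}|\le\sum_{i\in I(F)}\ \sum_{u,v:\ v\ne r_i,\ D(u,v)>a}z^i_{uv}.
\]
Integrating over $a$ and using \eqref{eq:route} gives \eqref{eq:hall}.

For one crew, doubling $T$ gives a tour of length at most $2B$. For a common depot, cut the doubled tree into $m$ stretches of length at most $2B$. Joining both ends of each stretch to the depot gives tours of length at most $2B+2t\le4B$.

In general, attach each edge at $r$ to a nearest depot, so that $T$ becomes one tree per crew. While one of these trees has length at least $B$, take a lowest node whose subtree has length at least $B$. Each branch below this node, including its connecting edge, is shorter than $2B$. So either one branch, or a union of branches each shorter than $B$, has length in $[B,2B)$. Remove it as a \emph{piece}, keeping a copy of the node. In the end each crew retains a tree shorter than $B$.

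Call a piece and a crew $i$ adjacent if the piece contains a line of $V_i$. Any $q$ pieces have total length at least $qB$, so by \eqref{eq:hall} they are adjacent to at least $q$ crews. By Hall's theorem we can match the pieces to distinct adjacent crews. Each crew tours its own tree and then its piece, in time at most $2B+2t+4B\le8B$.
\end{proof}

\begin{algo}\label{alg:bond}
For each needed $t_j\ge1$, find an optimal solution $(z^j,y^j)$ of the weak LP. For each $b\in\{1,\dots,|L|\}$ and each positive value $\alpha$ among the $y^j_v$, apply Proposition~\ref{prop:tours} at every $t_j$ with $\varphi=\alpha/b$. Concatenate the rounds as in Lemma~\ref{lem:concat} and append any unrepaired lines. Return the best schedule found.
\end{algo}

\begin{theorem}\label{thm:bond}
Algorithm~\ref{alg:bond} is a $44\beta(G)$-approximation. The ratio is $22\beta(G)$ for a common depot and $11\beta(G)$ for one crew. There is also a deterministic $16\beta(G)$-procedure for each known bound $\beta(G)$ on the bond size.
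\end{theorem}

\begin{proof}
Take $b=\beta=\beta(G)$ and any $\alpha\in(0,1]$. Suppose $y^j_v\ge\alpha$. Every bond separating $v$ from $s$ has at most $\beta$ lines, so it contains a line with $f(\{l\})\ge\alpha/\beta$. Round $j$ therefore meets all these bonds, and it connects $v$ to $s$.

Thus round $j$ has duration at most $\kappa\beta t_j/\alpha$ and dark weight at most $W_j(\alpha)=\sum_{v:\,y^j_v<\alpha}w_v$. For $j<0$ we set $y^j_v=0$ for $v\ne s$. By Proposition~\ref{prop:relax},
\[
\int_0^1W_j(\alpha)\,d\alpha=\omega(y^j)\le R^*(t_j).
\]
Draw $\alpha$ with density $2\alpha$. The bound of Lemma~\ref{lem:concat} then has expectation
\[
\int_0^1 2\alpha\cdot\frac{2.75\,\kappa\beta}{\alpha}\sum_j\Delta_jW_j(\alpha)\,d\alpha\le5.5\,\kappa\beta H^* .
\]
Some $\alpha$ attains at most this value. Rounding it up to the next value tried by the algorithm changes no $W_j(\alpha)$ and does not increase the bound.

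For the last statement, use $\alpha=1/2$ at the given time $t$. The nodes with $y_v<1/2$ weigh at most $2\omega(y)$.
\end{proof}

\subsection{Networks without a $K_{2,k}$ minor}

These networks can have large bonds, so no fixed threshold works. We first show how to repair a line in many prescribed sets, using two published tools.
\begin{itemize}
\item Given a metric on at most $n$ points and nonnegative weights on pairs, one can construct a tree with these points as leaves such that no distance shrinks and the weighted sum of distances grows by a factor $O(\log n)$ (\cite{frt}; see \cite[Theorem~2.1]{cs}).
\item Consider a rooted tree with capacities $x_e\le1$ that do not increase away from the root. Independently keep each edge at the root with probability $x_e$, and each other edge with probability $x_e/x_{\mathrm{parent}(e)}$. The root component contains $e$ with probability $x_e$. If the capacities carry a unit flow from the root to a set of $g$ leaves, this component meets the set with probability $\Omega(1/\log(2g))$ \cite{gkr}.
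\end{itemize}
If $g\le n$ and the flow is only $\varphi$, with $n^{-5}\le\varphi\le1$, the last probability is $\Omega(\varphi/\log n)$. To see this, glue $\lceil1/\varphi\rceil$ copies of the tree at the root, apply the unit flow statement, and take a union bound over the copies.

\begin{proposition}\label{prop:sample}
Let $z$ satisfy \eqref{eq:route}, let $n^{-3}\le\delta\le1$, and let $C_1,\dots,C_h\subseteq L$ satisfy $f(C_j)\ge\delta$. In expected polynomial time we can find a round of duration $O(t\log^2n/\delta)$ that repairs a line in at least half of these sets.
\end{proposition}

\begin{proof}
For each crew $i$, ignore the arcs entering $r_i$ and embed $V_i$ in a tree, using $z^i$ as the weights. Root the tree at $r_i$. Let the capacity of a tree edge be the total $z^i$-value of the arcs whose tree paths use it. These capacities carry a flow $f_i(C)$ to any $C\subseteq L$, and their total cost is $O(t\log n)$. Lower each capacity to the minimum of $1$ and the capacities on its path to the root. A flow $\min\{1,f_i(C)\}$ is still carried.

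A \emph{trial} for crew $i$ samples a root component as above. Its expected length is $O(t\log n)$. List its lines in depth-first order and cut the list into $q\le n$ stretches of length at most $t$, with $\mathbb E[q]=O(\log n)$. Each stretch lies in $V_i$, so it closes to a tour from $r_i$ of length at most $3t$. Draw $J$ uniformly from $\{1,\dots,n\}$. The trial returns tour $J$ if $J\le q$, and nothing otherwise.

A trial returns a tour with probability $O(\log n/n)$. If $f_i(C_j)\ge\delta/(2n)$, it returns a tour meeting $C_j$ with probability $\Omega(\min\{1,f_i(C_j)\}/(n\log n))$. The values $\min\{1,f_i(C_j)\}$ of these crews add up to at least $\delta/2$.

Give every crew $\lceil c_0n\log n/\delta\rceil$ independent trials, for a large constant $c_0$. Each $C_j$ is missed with probability at most $1/8$. By Markov's inequality, more than half are missed with probability at most $1/4$. The number of tours of a crew is binomial with mean $O(\log^2n/\delta)$. By the Chernoff bound, with probability at least $3/4$ all $m\le n$ crews receive $O(\log^2n/\delta)$ tours. We repeat until both conditions hold, and let each crew run its tours consecutively.
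\end{proof}

Now suppose that $G$ has no $K_{2,k}$ minor, where we may assume $2\le k\le n$. Let $z$ satisfy \eqref{eq:route} and let $y\in[0,1]^N$ have $y_s=1$. We do not assume \eqref{eq:cut}. Put
\[
X=\{v:y_v\ge1/2\},\qquad P=\lceil\log_{4/3}n\rceil,\qquad\delta=1/(2kP).
\]
The following algorithm maintains minors $G_0=G,G_1,\dots$. Their nodes, called \emph{clusters}, are disjoint sets of nodes of $G$, each connected by repaired lines. Let $\partial_ju$ be the set of lines at cluster $u$ in $G_j$. Call $u$ \emph{heavy} if $f(\partial_ju)\ge\delta$, and \emph{light} otherwise.

\begin{algo}\label{alg:merge}
In phase $j=0,1,\dots$, stop with success if $X$ lies in one cluster. Otherwise, stop with failure if a light cluster meets $X$. Otherwise, apply Proposition~\ref{prop:sample} to the sets $\partial_ju$ of the heavy clusters, and select one repaired line from each set that was met. Delete every light cluster that is incident with no selected line, and contract the selected lines. The result is $G_{j+1}$.
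\end{algo}

This is Bor\r{u}vka's merging scheme with deletions added. A phase may delete many light clusters, but a minimal separator contains fewer than $k$ of them.

\begin{proposition}\label{prop:merge}
Algorithm~\ref{alg:merge} yields either a round of duration $O(kt\log^4n)$ that energizes $X$, or a violated constraint \eqref{eq:cut}.
\end{proposition}

\begin{proof}
Consider a completed phase. Let $a$ be the number of clusters incident with selected lines, and let $b$ be the number of other heavy clusters. At least half of the heavy clusters select a line, so $b\le a$. The next graph has at most $a/2+b\le\frac34(a+b)$ clusters. Hence at most $P$ phases are completed. No cluster meeting $X$ is ever deleted, and $s\in X$. On success, the rounds together energize $X$, in time $P\cdot O(t\log^2n/\delta)=O(kt\log^4n)$.

Say that a set of lines \emph{splits $X$} in one of these graphs if its removal separates two clusters that meet $X$. If the algorithm fails in phase $j$ at a light cluster $u$, then $\partial_ju$ splits $X$ in $G_j$, and $f(\partial_ju)<\delta$. We carry such a set back to $G$, one phase at a time.

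Suppose that $C$ splits $X$ in $G_{i+1}$, and let $Q$ be the set of clusters deleted in phase $i$. Undoing the contractions, $C$ separates two clusters $u_1,u_2$ of $G_i-Q$ that meet $X$. Compute an inclusion-minimal $Q'\subseteq Q$ such that $u_1$ and $u_2$ are separated in $G_i-Q'-C$. By minimality, each cluster of $Q'$ is adjacent to both the component of $u_1$ and the component of $u_2$ in that graph. This is a $K_{2,|Q'|}$ minor, so $|Q'|\le k-1$. The set
\[
C'=C\cup\bigcup_{u\in Q'}\partial_iu
\]
splits $X$ in $G_i$. The clusters of $Q'$ are light, so subadditivity gives $f(C')\le f(C)+(k-1)\delta$.

We end with a set $C$ that splits $X$ in $G$ and has $f(C)<\delta+P(k-1)\delta\le1/2$. It separates some $v\in X$ from $s$, and $y_v\ge1/2$.
\end{proof}

\begin{theorem}\label{thm:k2k}
Networks without a $K_{2,k}$ minor have a Las Vegas $O(k\log^4n)$-procedure.
\end{theorem}

\begin{proof}
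We use the round-or-cut method of \cite{carr}. For an integer $W\ge0$, run the ellipsoid method \cite{gls} on the strong LP with the extra constraint $\omega(y)\le W$. At each query point, first check this constraint, the variable bounds and \eqref{eq:route}. If they hold, apply Proposition~\ref{prop:merge}.

If it returns a round, stop. That round has dark weight at most $2\omega(y)\le2W$. If it returns a violated constraint, the minimum cuts that define $f(C)$ give a separating linear inequality. So after polynomially many queries we either have a round or know that the polytope is empty. By Proposition~\ref{prop:relax}, emptiness implies $W<R^*(t)$.

Binary search on $[0,\sum_vw_v]$ finds a $W$ that gives a round and such that $W=0$ or the polytope for $W-1$ is empty. Since $R^*(t)$ is an integer, $W\le R^*(t)$.
\end{proof}

\section{An algorithm for networks with few hubs}

The classes in cases (i) and (ii) of Theorem~\ref{thm:main} may still contain large bonds and large $K_{2,k}$ minors. We show that a bounded number of nodes account for all of them. For $Z\subseteq N$, let $G/Z$ be obtained by identifying the nodes of $Z$.

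\subsection{Finding the hubs}

A \emph{link} is a path with at least one inner node. Fix $k\ge3$. The subdivided $k$-fold star is planar. By the theorem of Robertson and Seymour on excluding a planar graph \cite{rs}, there is a constant $\theta=\theta(k)$ such that every graph without this minor has a tree decomposition with bags of size at most $\theta$. Put
\[
c'=4k^4\theta,\qquad c=c'+2k,\qquad k'=2k^5c+1 .
\]
Two distinct nodes are \emph{partners} if they are joined by $c$ internally disjoint links. A node with a partner is a \emph{hub}. Hubs can be found by maximum flow computations.

\begin{proposition}\label{prop:few}
If $G$ has no subdivided $k$-fold tree as a minor, it has fewer than $2k$ hubs.
\end{proposition}

\begin{proof}
Suppose there are at least $2k$ hubs. The partner graph on the hubs has no isolated node, so it contains a forest $F$ with $k$ edges on at most $2k$ nodes, none of them isolated. For each edge of $F$, keep a family of $c'$ internally disjoint links whose interiors avoid the nodes of $F$.

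Consider the intersection graph of these $kc'$ interiors. Each interior is connected, and each node of $G$ lies in at most $k$ of them. In a tree decomposition of $G$, replace every node by the interiors that contain it. This gives a tree decomposition of the intersection graph with bags of size at most $k\theta$. That graph therefore has fewer than $k^2\theta c'$ edges, none within a family.

Choose $2k$ links uniformly from each family, independently for different families. The expected number of intersecting pairs is less than $k^2\theta c'(2k/c')^2=1$. So some choice has pairwise disjoint interiors. Contract each chosen interior to one middle node, and let $F'$ be the union of the resulting links.

While $F'$ is disconnected, take a shortest path between two of its components in the current minor of $G$. If an end of this path is a middle node, contract that node into an end of its link and discard the link. Then contract the path. This joins two components of $F$ at one node, and each edge of $F$ loses at most one link. After at most $k-1$ steps, $F$ is a tree with $k$ edges, each with at least $k$ links. This is a subdivided $k$-fold tree, a contradiction.
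\end{proof}

\begin{proposition}\label{prop:structure}
For fixed $k\ge3$, in each case below we can compute in polynomial time a set $Z\ni s$ with $|Z|\le2k$ and the stated property.
\begin{enumerate}
\item[(a)] If $G$ has no subdivided $k$-fold tree as a minor, then $G/Z$ has no $K_{2,k'}$ minor.
\item[(b)] If $G$ has no $k$-fold tree as a minor, then all bonds of $G/Z$ have fewer than $k'$ lines.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $Z$ consist of $s$ and the hubs. Then $|Z|\le2k$ by Proposition~\ref{prop:few}. Suppose $G/Z$ has a $K_{2,k'}$ minor, with connected branch sets $A$, $B$ and $k'$ middle sets. By symmetry, assume that the identified node is not in $A$. If it lies in a middle set, discard that set. If it lies in $B$, then $B$ has at most $2k$ components in $G$, and we keep the one adjacent to the most middle sets.

We obtain disjoint connected sets $A,B$ in $G$ with $A\cap Z=\emptyset$. They are joined by at least $(k'-1)/(2k)=k^4c$ links whose interiors are pairwise disjoint and avoid $A\cup B$. Call the ends of these links \emph{feet}, counted with multiplicity.

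We claim that among any $M$ of the links, at least $M/k^2$ can be extended inside $A$ to a common node $x$, by paths that meet only in $x$. Root a spanning tree of $A$. As long as possible, cut off a lowest subtree with at least $k$ feet and mark its top node. This happens fewer than $k$ times, because $k$ such subtrees, their links and $B$ would give a subdivided $k$-fold star. Mark the root as well, so that at most $k$ nodes are marked.

Each component of the tree minus the marked nodes has fewer than $k$ feet and hangs directly below a marked node. Assign the feet in that component to this marked node, and assign a foot at a marked node to the node itself. Some marked node $x$ receives at least $M/k$ feet. Keep those at $x$, and one from each component assigned to $x$. At least $M/k^2$ feet remain, and their tree paths to $x$ meet only in $x$. This proves the claim.

Apply the claim in $A$, and then apply it in $B$ to the surviving links. We get $c$ internally disjoint links from a node of $A$ to a node of $B$. So $A$ contains a hub, contradicting $A\cap Z=\emptyset$.

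(b) Let $G^\circ$ be $G$ with every line subdivided once. A loopless minor of $G^\circ$ with minimum degree at least $3$ is also a minor of $G$, because no branch set can consist of a subdividing node alone. So $G^\circ$ has no $k$-fold tree as a minor, and hence no subdivided one. Apply (a) to $G^\circ$. Its hubs have degree at least $3$, so $Z\subseteq N$. A bond of $G/Z$ with at least $k'$ lines would give a $K_{2,k'}$ minor in $G^\circ/Z$, with the subdividing nodes as the middle sets.
\end{proof}

\subsection{Energizing the hubs}

The hubs are not sources, so a round for $G/Z$ need not energize anything in $G$. We therefore connect them one at a time.

For $s\in Y\subseteq Z$, form $G_Y$ by deleting $Z\setminus Y$, merging $Y$ into the source, and keeping the component of the source. This is a subgraph of $G/Z$. Suppose a line $e$ joins a node represented in $G_Y$ to a node $v\in Z\setminus Y$. Let $G_{Y,e}$ be $G_Y$ with $e$ and the leaf $v$ added. In $G_{Y,e}$ the node $v$ has weight $1$ and all others have weight $0$. Crews, repair times and travel times are unchanged.

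\begin{algo}\label{alg:hub}
Given $t$, start with $Y=\{s\}$. Run a $\gamma$-procedure on each $G_{Y,e}$. If some run energizes its leaf $v$, keep that one round, add $v$ to $Y$, and repeat. When no run does, run the procedure on $G_Y$ with the true weights. Return the kept rounds followed by this last one.
\end{algo}

\begin{proposition}\label{prop:hub}
If the networks $G_Y$ and $G_{Y,e}$ have a $\gamma$-procedure, then Algorithm~\ref{alg:hub} is a $|Z|\gamma$-procedure for $G$.
\end{proposition}

\begin{proof}
At most $|Z|$ rounds are returned, so the duration is at most $|Z|\gamma t$. By induction, the kept rounds connect all of $Y$ to $s$ in $G$.

Consider the final $Y$. We claim that no schedule energizes a node of $Z\setminus Y$ by time $t$. Otherwise, follow a repaired path from $s$ to its first node $v\in Z\setminus Y$, and let $e$ be the last line used. Restricting the schedule to the lines of $G_{Y,e}$ delays no repair, so that network has $R^*(t)=0$. The procedure must then leave dark weight $0$ there, and $Y$ would have grown.

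It follows that every node energized by time $t$, in any schedule, is energized through $G_Y$. Let $W_0$ be the weight of the nodes not represented in $G_Y$, and let $R_Y^*(t)$ be the optimum for $G_Y$. Then $R^*(t)\ge W_0+R_Y^*(t)$. Our round leaves dark weight at most $W_0+2R_Y^*(t)\le2R^*(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A subdivided $k$-fold tree has a $k$-fold tree as a minor, so exactly one case holds. The lower bounds are Theorem~\ref{thm:hard}. A class that excludes either family for some $k$ excludes it for all larger $k$, so we may assume $k\ge3$.

In case (i), take $Z$ from Proposition~\ref{prop:structure}(b). The networks $G_Y$ and $G_{Y,e}$ are subgraphs of $G/Z$ with at most one leaf added, so their bonds have fewer than $k'$ lines. Theorem~\ref{thm:bond} and Proposition~\ref{prop:hub} give a deterministic $32kk'$-procedure.

In case (ii), take $Z$ from Proposition~\ref{prop:structure}(a). The same networks have no $K_{2,k'}$ minor. Theorem~\ref{thm:k2k} and Proposition~\ref{prop:hub} give a Las Vegas $O(kk'\log^4n)$-procedure.

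In both cases Lemma~\ref{lem:concat} turns the procedure into the required algorithm.
\end{proof}

\section{Case studies}

We now locate some standard designs in the classification.

\subsection{Radial and weakly meshed networks}

Theorem~\ref{thm:bond} gives ratio $44$ for radial networks. It gives $88$ when every line lies on at most one loop, as in a system of rings, however many rings there are. If each block of the network is a tree plus at most $q$ tie lines, then $\beta\le q+1$ and the ratio is $44(q+1)$.

Case (i) also contains networks with unbounded bonds. For example, join two buses by any number of disjoint feeders. Only two nodes have degree above $2$, so there is no $3$-fold tree minor.

\subsection{Ladders and grids}

Two parallel feeders with many ties form a ladder. Ladders, like all outerplanar networks, have no $K_{2,3}$ minor. However, contracting one feeder and segments of the other produces $k$-fold stars for every $k$. The minors of ladders, and the outerplanar networks, therefore fall under case (ii). Series-parallel networks and planar networks, which are the minors of grids, fall under case (iii).

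\subsection{Discussion}

The lower bounds need travel and meshing together. Without travel, every topology has a constant ratio, by a direct adaptation of \cite{ghks}. For a given $t$, keep the lines with $p_l\le t$. There is a $2$-approximation for the cheapest rooted tree that collects a given weight \cite[Lemma~4]{ghks}. Binary search on that weight gives a tree with total repair time at most $2mt$ and dark weight at most $R^*(t)$. List scheduling repairs it by time $3t$, so Lemma~\ref{lem:concat} gives ratio $8.25$.

In cases (i) and (ii), Lemma~\ref{lem:concat} also bounds the whole restoration trajectory. One schedule satisfies $R(5\gamma t)\le2R^*(t)$ for all $t>0$, with $\gamma=O(1)$ and $\gamma=O(\log^4n)$ respectively, although $R^*(t)$ may be attained by a different schedule for each $t$.

\section{Conclusion}

We classified post-disaster repair with travel times over all minor-closed classes of networks. Under the stated complexity assumption, a constant ratio is possible exactly when the class excludes the $k$-fold trees for some $k$. A polylogarithmic ratio is possible exactly when it excludes their subdivisions for some $k$.

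Several quantitative questions remain. In case (ii), the exponent of the logarithm lies between $1$ and $4$. The constants obtained through hubs are large, and we have not optimized those of Theorem~\ref{thm:bond} or tested the algorithms numerically. Finally, our lower bounds place the faults freely in the road network. Better ratios may be possible on grids when travel times closely follow the electrical layout.

\end{document}
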